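# The Price of Convexity: A Bell Test for Means of Multiple Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex hypothesis on the means of $W$ data streams can be tested by convex programming when the capital process, and hence the confidence region, is convex in the hypothesized mean. This is the design principle of PEAK (Cho, Gan and Kallus, 2024). We determine its worst-case statistical cost for independent i.i.d. streams on $[0,1]$, sampled in rounds, at any level $\alpha\le 1/20$. Write $\ell=\log(1/\alpha)$. Our contributions are three-fold. (1) We construct a convex hypothesis and a family of alternatives on which every convex confidence region needs $\Omega(W/\ell)$ times as many observations as an unrestricted test. This holds even if the region is tailored to the problem and may sample adaptively. The alternatives encode a Bell experiment in $O(W)$ binary digits of each observation. (2) We show that an explicit log-convex $e$-variable matches every test up to a factor $O(1+W/\ell)$. The worst-case price of convexity is therefore $\Theta(1+W/\ell)$. (3) If the alternatives take values in a common set of $q$ points, the price is only $O(1+\sqrt{Wq/\ell})$. In particular, Bernoulli streams are far from the worst case.

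## 1. Introduction

Experiments with many arms often end with one question about all of the means at once, such as whether the arms are, on average, close to a reference value. The outcomes are usually bounded, little else is known about them, and the analyst wants to stop as soon as the answer is clear.

Cho, Gan and Kallus (2024) ask for tests that are (**a**) valid at every stopping time without parametric assumptions, (**b**) quick to reject false hypotheses, and (**c**) tractable for joint composite hypotheses. Their method, PEAK, pursues (**c**) through convexity. It assigns a capital $E_t(m)$ to each candidate mean vector $m$, and rejects a region $R$ once $\min_{m\in R}E_t(m)\ge1/\alpha$. If both $E_t$ and $R$ are convex, this minimum is a convex program.

For a single stream, convexity is compatible with excellent power (Ryu and Bhatt, 2024; Orabona, 2026). For many streams, it is natural to ask how far the approach can be pushed:

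1. Can some convex capital process compete with the best valid test of $R$?
2. If not, what is the smallest possible loss, and which process attains it?
3. Is the loss already visible on Bernoulli streams, which are the worst case for PEAK's growth rate?

A convex region that avoids $R$ is separated from it by a hyperplane. It therefore tells the analyst in which direction the hypothesis fails, whereas a test only has to establish that it fails. We show that the data can contain a short proof of failure that reveals almost nothing about the direction.

**Contributions.** For independent i.i.d. streams on $[0,1]$ sampled in rounds, and $\alpha\le1/20$, we prove that the worst-case price of convexity is $\Theta(1+W/\log(1/\alpha))$. The main result is the lower bound, in which a test of a hypothesis about means is built from a Bell inequality. The matching upper bound uses a tempered product of empirical likelihoods. Averaging per-stream capitals, as PEAK does, can lose a full factor $W$ at every level. Finally, we prove a square-root upper bound for alternatives on a fixed finite alphabet, so the linear price cannot be seen there.

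The hard alternatives are artificial. They limit what can be guaranteed over the nonparametric model, and we do not claim that they resemble common data.

**Outline.** Section 2 defines the price of convexity and reviews earlier work. Section 3 gives the construction and the lower bound. Section 4 gives the matching procedure, and Section 5 treats finite alphabets. Proofs are in the appendix.

## 2. Problem Formulation and Related Work

Stream $a\in[W]$ consists of i.i.d. observations $X_{1,a},X_{2,a},\dots$ from a distribution $P_a$ on $[0,1]$, and the streams are independent. We write $P=(P_1,\dots,P_W)$ and denote its mean vector by $\mu$. Sampling a stream reveals its next unread entry, and $N_t(a)$ counts the entries of stream $a$ read by time $t$. A *round* reads one entry from every stream.

Throughout, $\alpha\le1/20$ and $\ell=\log(1/\alpha)>2.99$. A *region* is a closed convex set $R\subseteq[0,1]^W$ that meets $(0,1)^W$.

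### 2.1 Tests and Convex Procedures

**Definition 1 (Test).** A level-$\alpha$ test of $R$ with $n$ rounds is a function $\phi\in[0,1]$ of the first $n$ rounds such that $\mathbb E_P\phi\le\alpha$ for every $P$ with $\mu\in R$. Its power at $P$ is $\mathbb E_P\phi$.

**Definition 2 (Convex Procedure).** A convex procedure outputs, possibly using randomization, a convex set $C\subseteq[0,1]^W$ with $\mathbb P_P(\mu\in C)\ge1-\alpha$ for every $P$. It rejects $R$ when $C\cap R=\emptyset$. We assume these events are measurable.

Any $e$-process that is convex, or merely quasi-convex, in $m$ gives a convex procedure through the set $\{m:\max_{i\le t}E_i(m)<1/\alpha\}$. Any test also gives a confidence set, namely the cube with $R$ removed upon rejection. So convexity is the only real restriction in Definition 2.

Sequential tests are covered by truncation. A sequential test whose median stopping time at $P$ is $n$ rounds gives an $n$-round test with power at least $1/2$ at $P$.

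**Definition 3 (Price of Convexity).** For a region $R$ and a nonempty family $\mathcal Q$ of alternatives, let $n_{\rm test}$ be the least number of rounds with which a level-$\alpha$ test has power at least $1/2$ throughout $\mathcal Q$. Define $n_{\rm cvx}$ in the same way for convex procedures, which may depend on $R$ and $\mathcal Q$. The price of convexity is
$$\Pi(W,\alpha)=\sup\{\,n_{\rm cvx}/n_{\rm test}:\ (R,\mathcal Q)\text{ with }n_{\rm test}<\infty\,\}.$$

Theorem 1 (proof in Appendix B.5) combines the results of Sections 3 and 4.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all $W\ge1$ and $\alpha\le1/20$,*
$$c_0\Big(1+\frac W\ell\Big)\le\Pi(W,\alpha)\le25+\frac{18W}{\ell}.$$

**Remark 1 (Convexity of PEAK's Own Capital).** PEAK multiplies factors $1+(\hat\mu_{i-1}-m)(X_i-m)/c$, the first of which equals one. For $f(m)=c+(\hat\mu-m)(X-m)$ we have $ff''-f'^2=2c-(m-\hat\mu)^2-(m-X)^2$. The capital is therefore log-convex on $[0,1]$ when $c\ge1$.

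Proposition 1 of Cho et al. also asserts convexity for smaller $c$, but this fails at their recommended $c=0.26$. After the data $0,0,0,0,0,0,1$, the capital times $26^6$ equals $30^5\cdot10$, $35^5\cdot5$ and $42^5\cdot2$ at $m=0.2$, $0.3$ and $0.4$. The middle value is the largest. Our lower bound applies to every convex repair of PEAK, and Proposition 1 below covers PEAK with any admissible $c$.

### 2.2 Related Work

**Convex capital and multiple streams.** The betting framework is that of Waudby-Smith and Ramdas (2024). Ryu and Bhatt (2024) prove log-convexity for portfolio-type capital, and Orabona (2026) studies priors that give convex wealth. Kaufmann and Koolen (2021) multiply per-stream mixtures in exponential families, and Spertus, Sridhar and Stark (2024) multiply betting supermartingales across strata. For global nulls, Bharti, Pal and Sulam (2026) compare products with averages, and Sandoval, Waudby-Smith and Jordan (2026) optimize the choice of arm. We know of no lower bound in this literature that compares all convex regions with all valid tests.

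**Testing convex hypotheses.** The closest statistical work is Blanchard, Carpentier and Gutzeit (2018), on Gaussian separation rates. The curvature term in their rate for a ball of radius $r$ is $\sqrt W/(nr)$, against $W/(nr)$ for their distance-based test of a general smooth set. This suggests a square-root advantage for tests that do not locate the mean. We show that the nonparametric advantage can be linear.

**Nonlocal games.** We use the inequality of Clauser, Horne, Shimony and Holt (1969), a form of Bell's (1964), together with the no-signalling correlations of Popescu and Rohrlich (1994). The idea that independent parties can prove a statement without revealing a witness comes from Ben-Or, Goldwasser, Kilian and Wigderson (1988). Proof systems for distribution testing were introduced by Chiesa and Gur (2018). Our model has no prover, so the proof must be carried by the observations themselves.

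## 3. A Lower Bound for Every Convex Procedure

Fix an integer $n\ge1$ large enough that
$$p=\frac{80(\ell+1)}{nW}\le1 .$$
The null hypothesis says that the means are close to $1/2$ on average:
$$R=\Big\{m\in[0,1]^W:\ \frac1W\sum_a\big|m_a-\tfrac12\big|\le\frac p{16}\Big\}.\tag{1}$$

Fix an injection $\zeta:\{0,1\}^W\to(0,1/8]$. We call the value $1/2$ *blank*. A *flash* with *direction* $\sigma\in\{0,1\}$ and *label* $y\in\{0,1\}^W$ is either of the two values
$$\tfrac12+(2\sigma-1)\big(\tfrac38\pm\zeta(y)\big).$$
A flash determines its direction and label, and its distance from $1/2$ lies in $[1/4,1/2]$. All other values are *illegal*.

**Definition 4 (Bell Alternatives).** Let $s\in\{0,1\}^W$. Let $y_1,\dots,y_W$ be labels whose bits satisfy $y_{aa}=0$ and
$$y_{ab}\oplus y_{ba}=s_as_b\qquad(a\ne b).\tag{2}$$
Under $P^{s,y}$, an observation of stream $a$ is blank with probability $1-p$. Otherwise it is one of the two flashes with direction $s_a$ and label $y_a$, chosen uniformly. Let $\mathcal Q$ be the family of all such $P^{s,y}$.

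The mean of stream $a$ is $\mu^s_a=\frac12+\frac38p(2s_a-1)$, which does not depend on the labels.

**Definition 5 (Bell Test).** Two flashes from the same stream *agree* if their directions are equal. Consider a flash $(\sigma,y)$ from stream $a$ and a flash $(\sigma',y')$ from stream $b\neq a$. They *agree* if the $b$-th bit of $y$ and the $a$-th bit of $y'$ sum to $\sigma\sigma'$ modulo 2.

After $n$ rounds, the test rejects $R$ if all of the following hold:

1. No observation is illegal.
2. Every two flashes agree.
3. There are at least $\frac34nWp$ flashes.

Theorem 2 (proof in Appendix A.1) shows that this test is valid over the full nonparametric null.

**Theorem 2 (Correctness and Power).** *The Bell test rejects with probability at most $\alpha$ under every $P$ with $\mu\in R$. It rejects with probability at least $1-\alpha$ under every $P\in\mathcal Q$.*

The test reads only the first $n$ entries of each stream. It therefore remains valid under any unknown adaptive sampling policy and any stopping rule. Under $\mathcal Q$ it expects to see $80(\ell+1)$ flashes in total, however large $W$ is.

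**Why should labels matter for a hypothesis about means?** The null may print any labels it likes, so the test cannot trust them. However, if the streams flash often, produce almost no illegal values, and keep their means near $1/2$, then they must flash in both directions. The direction of a flash is then a fresh coin toss, which the other streams cannot see. Two such flashes play the game of Clauser et al., and they agree with probability at most $3/4$. Under the alternatives the directions are fixed in advance, so the labels can be chosen to agree every time.

At the same time, the labels say nothing about streams that have not yet flashed (proof in Appendix A.2). Call the *reduced experiment* the one in which only the sign of $X-\frac12$, a value in $\{-1,0,1\}$, is observed.

**Lemma 1 (No Signalling).** *Given $s$, draw $y$ uniformly subject to (2) and $y_{aa}=0$. Any adaptive procedure can be simulated exactly by a randomized procedure in the reduced experiment. The simulation takes the same number of observations and does not know $s$.*

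A convex region must therefore learn the directions one stream at a time. This gives our main result (proof in Appendix A.3).

**Theorem 3 (Lower Bound).** *Consider a procedure that takes at most*
$$\frac{W}{144p}=nW\cdot\frac{W}{11520(\ell+1)}$$
*observations, using any adaptive and randomized sampling policy. Suppose it outputs a union $C\subseteq[0,1]^W$ of at most $k$ convex sets, and that $\mathbb P_P(\mu\in C)\ge1-\alpha$ for all $P\in\mathcal Q$. Then for some $P\in\mathcal Q$,*
$$\mathbb P_P(C\cap R=\emptyset)\le\alpha+\sqrt k\,e^{-W/288}.$$

The Bell test uses $nW$ observations. With order $W/\ell$ times as many, a convex procedure does essentially no better than rejecting at random with probability $\alpha$. Allowing $e^{o(W)}$ convex pieces does not change this. We have not optimized the constants.

## 4. A Convex Capital That Attains the Bound

We now show that the loss in Theorem 3 is the largest possible. The procedure does not need to know the hypothesis or the competing test.

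**Definition 6 (Tempered Product Capital).** For $T\ge1$, set
$$L_a(m_a)=\sup_u\prod_{i=1}^T\frac{u(X_{i,a})}{u(m_a)},\qquad E^{(T)}(m)=\prod_{a=1}^W\frac{\sqrt{L_a(m_a)}}{3},$$
where $u$ ranges over affine functions that are positive on $[0,1]$.

Each ratio $u(X)/u(m_a)$ has the betting form $1+\lambda(X-m_a)$. Thus $L_a$ is the capital of the best constant bet in hindsight, which is the empirical likelihood statistic of Honda and Takemura (2010). The function $\log E^{(T)}$ is convex and separable, and each of its terms is evaluated by a one-dimensional concave maximization over $\lambda$.

**Theorem 4 (Upper Bound).**

*(i) For every $P$, $\mathbb E_PE^{(T)}(\mu)\le1$. Hence $\{m:E^{(T)}(m)<1/\alpha\}$ is a convex procedure.*

*(ii) Suppose some level-$\alpha$ test of a region $R$ with $n$ rounds has power at least $1/2$ at $P$. Then for all $T\geq 1$ and $z>0$,*
$$\mathbb P_P\Big(\inf_{m\in R}E^{(T)}(m)<e^z\Big)\le\exp\Big(\frac{2z+2.2W}{\ell}-\frac{\lfloor T/n\rfloor}{8}\Big).$$

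The proof (Appendices B.1–B.3) combines two known tools: a maximal inequality for optimized bets, and the duality of log-optimal betting. To remove the need to choose $T$, define
$$E_t(m)=\sum_{j\ge0:\ 2^j\le\min_aN_t(a)}\frac{E^{(2^j)}(m)}{(j+1)(j+2)}.$$

**Corollary 1 (Anytime Version).** *The function $E_t$ is convex, and $\mathbb P_P(\exists t:E_t(\mu)\ge1/\alpha)\le\alpha$ under every sampling policy. Suppose sampling is in rounds and the assumption of Theorem 4(ii) holds. Then, with probability at least $1/2$, $\inf_RE_t$ reaches $1/\alpha$ within*
$$O\Big(n\Big(1+\frac{W+\log\log(3n)}{\ell}\Big)\Big)$$
*rounds. The implied constant is absolute.*

Averaging does not benefit from a small $\alpha$ in this way. Corollary 1 and the following elementary comparison are proved in Appendix B.4.

**Proposition 1 (Averaging).** *Let $\ell\le nW\log2$ and $R=\{(\frac12,\dots,\frac12)\}$. There is a $P$ at which a level-$\alpha$ test with $n$ rounds has power one. At the same $P$, no average of $e$-processes, each computed from its own stream, reaches $1/\alpha$ on $R$ in fewer than $nW$ rounds.*

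PEAK's worst-case loss, which is at least $W$, can therefore be reduced to order $1+W/\ell$. No convex capital reduces it further.

## 5. Streams with Finitely Many Values

The Bell alternatives use exponentially many values. One might hope for a simpler example with Bernoulli streams. Theorem 5 (proof in Appendix C) rules this out.

**Theorem 5 (Finite Alphabets).** *Let $R$ be a region. Suppose every stream of every $P\in\mathcal Q$ is supported on the same set of $q$ points. Then*
$$n_{\rm cvx}\le1400\,\Big\lceil\sqrt{Wq/\ell}\,\Big\rceil\,n_{\rm test}.$$
*The convex procedure has coverage under all distributions on $[0,1]$.*

For Bernoulli alternatives the price is thus $O(1+\sqrt{W/\ell})$. When $W/\ell$ is large, a linear price requires $q=\Omega(W/\ell)$ values. The procedure in Theorem 5 comes from a minimax argument, and we do not claim that it can be found efficiently.

## 6. Conclusions and Future Directions

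In the nonparametric model with sampling in rounds, convexity of the capital costs a worst-case factor $\Theta(1+W/\log(1/\alpha))$. A tempered product of empirical likelihoods attains this factor. The obstruction is that observations can prove a hypothesis false while hiding the direction in which it fails, and this obstruction is much weaker on small alphabets.

Two questions remain open here. The number of values needed for a linear price lies between order $W/\ell$ and $2^{W+2}+1$. We also do not know the price for the specific best-arm regions considered by Cho et al.

# Appendix

## A. Proofs for Section 3

### A.1 Proof of Theorem 2

Write $\Lambda=nWp=80(\ell+1)$.

**Step 1: Power.** Under $P^{s,y}$ no value is illegal, and all flashes agree by (2). The number of flashes is binomial with mean $\Lambda$. By the Chernoff bound, it falls below $\frac34\Lambda$ with probability at most $e^{-\Lambda/32}\le\alpha$.

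**Step 2: Three kinds of null.** Let $P$ have $\mu\in R$. For stream $a$, let $p_a^1$ and $p_a^0$ be the probabilities of a flash in each direction, and let $\iota_a$ be the probability of an illegal value. Put
$$b_a=\min(p_a^0,p_a^1),\qquad B=\sum_ab_a,\qquad I=\sum_a\iota_a.$$
A flash deviates from $1/2$ by between $1/4$ and $1/2$, and an illegal value deviates by at most $1/2$. Hence
$$\big|\mu_a-\tfrac12\big|\ge\tfrac14\max(p_a^0,p_a^1)-\tfrac12b_a-\tfrac12\iota_a=\tfrac14(p_a^0+p_a^1)-\tfrac34b_a-\tfrac12\iota_a.$$
Summing over $a$ and using (1),
$$\sum_a(p_a^0+p_a^1)\le\tfrac14Wp+3B+2I.\tag{3}$$

*Case 1: $I\ge Wp/20$.* The probability of seeing no illegal value is at most $e^{-nI}\le e^{-\Lambda/20}\le\alpha$.

*Case 2: $I<Wp/20$ and $B<Wp/20$.* By (3), the number of flashes is a sum of independent indicators with total mean at most $\Lambda/2$. By the Chernoff bound, it reaches $\frac34\Lambda$ with probability at most $e^{-\Lambda/20}\le\alpha$.

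*Case 3: $B\ge Wp/20$.* This is treated in Step 3.

**Step 3: The Bell inequality.** Generate each observation of stream $a$ as follows. With probability $2b_a$, mark it *fair*, toss a fair coin $\sigma$, and draw from $P_a$ conditioned on being a flash with direction $\sigma$. Otherwise draw from the normalized remainder of $P_a$. The remainder is a nonnegative measure because $b_a\le p_a^0$ and $b_a\le p_a^1$. Given the marks, all observations are independent.

Two fair observations from the same stream agree with probability $1/2$.

Now take fair observations from streams $a\ne b$. Before tossing their coins, draw for each of them the flash it would show under either outcome of its coin. Let $g_0,g_1$ be the $b$-th bits of the two potential labels from stream $a$. Let $g'_0,g'_1$ be the $a$-th bits of the two potential labels from stream $b$. The four equations
$$g_\sigma\oplus g'_{\sigma'}=\sigma\sigma',\qquad\sigma,\sigma'\in\{0,1\},$$
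sum modulo 2 to $0=1$, so at least one of them fails. The two coins are uniform and independent of these bits. The observations therefore agree with probability at most $3/4$.

Let $F$ be the number of fair observations. Given the marks, form $\lfloor F/2\rfloor$ disjoint pairs of them. These pairs agree independently, so
$$\mathbb P(\text{all flashes agree})\le\mathbb E\big(\tfrac34\big)^{\lfloor F/2\rfloor}\le\tfrac2{\sqrt3}\,\mathbb E\big(\tfrac{\sqrt3}2\big)^F\le\tfrac2{\sqrt3}\,e^{-(2-\sqrt3)nB}.$$
Since $2-\sqrt3>1/4$ and $nB\ge\Lambda/20$, the right side is at most $\frac2{\sqrt3}e^{-\ell-1}\le\alpha$. ∎

### A.2 Proof of Lemma 1

Fix $s$. The pairs $(y_{ab},y_{ba})$ are independent across unordered pairs $\{a,b\}$, and each single bit $y_{ab}$ with $a\ne b$ is uniform. The label $y_a$ has no effect on the transcript until stream $a$ first flashes, so we may postpone drawing it until then. At that moment the sign of the observation reveals $s_a$, and the conditional law of $y_a$ is as follows:

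- If stream $b$ has already flashed, then $y_{ab}=y_{ba}\oplus s_as_b$. Here $y_{ba}$ has already been drawn, and $s_b$ has been observed.
- For the remaining $b\ne a$, the bits $y_{ab}$ are independent and uniform.

This law depends only on what has been observed. The simulator samples $y_a$ from it and stores the result. It converts each reduced observation into a blank or a flash, using a private coin for the sign $\pm$. It passes that value to the original procedure, which then chooses the next stream. The resulting transcript has the correct law for every $s$. ∎

### A.3 Proof of Theorem 3

Draw $s$ uniformly, and draw $y$ as in Lemma 1. By that lemma we may work in the reduced experiment. By padding, assume that exactly $N\le W/(144p)$ observations are taken.

**Step 1: Change of measure.** Let $\mathbb P_s$ be the law of the reduced transcript and the private coins. Let $\mathbb P_0$ be their law when every observation equals $0$, $+1$ or $-1$ with probabilities $1-p$, $p/2$ and $p/2$. Under $\mathbb P_0$, the simulator treats the first nonzero sign of a stream as its direction.

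Whichever stream is sampled, the one-step likelihood ratio of $\mathbb P_s$ to $\mathbb P_0$ has conditional second moment
$$(1-p)+\frac{p^2}{p/2}=1+p.$$
Hence $\mathbb E_0(d\mathbb P_s/d\mathbb P_0)^2=(1+p)^N\le e^{W/144}$. By Cauchy–Schwarz, every event $G$ satisfies
$$\mathbb P_s(G)\le e^{W/288}\sqrt{\mathbb P_0(G)}.\tag{4}$$

**Step 2: A convex set that avoids $R$ contains few alternatives.** Let $D\subseteq[0,1]^W$ be nonempty, convex and disjoint from $R$. Consider the Euclidean ball of radius $p\sqrt W/16$ about $\frac12\mathbf 1$. By Cauchy–Schwarz, every point of this ball that lies in the cube belongs to $R$. So $D$ is disjoint from the ball, and there is a unit vector $v$ with
$$\langle v,m-\tfrac12\mathbf 1\rangle\ge p\sqrt W/16\qquad\text{for all }m\in D.$$
Thus $\mu^s\in D$ implies $\sum_av_a(2s_a-1)\ge\sqrt W/6$. By Hoeffding's inequality, this holds for at most a fraction $e^{-W/72}$ of all $s$.

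**Step 3: Conclusion.** Let $G_s=\{\mu^s\in C,\ C\cap R=\emptyset\}$. Applying Step 2 to each convex piece gives $2^{-W}\sum_s\mathbf 1[G_s]\le ke^{-W/72}$ at every outcome. By (4) and Jensen's inequality,
$$2^{-W}\sum_s\mathbb P_s(G_s)\le e^{W/288}\sqrt{ke^{-W/72}}=\sqrt k\,e^{-W/288}.$$
Coverage gives $\mathbb P_s(\mu^s\notin C)\le\alpha$. So the probability that $C\cap R=\emptyset$, averaged over $s$ and $y$, is at most $\alpha+\sqrt k\,e^{-W/288}$. Some member of $\mathcal Q$ does no better than this average. ∎

## B. Proofs for Section 4

### B.1 A Maximal Inequality for Optimized Bets

The next inequality was conjectured by Wang and Zhao (2003). The result and its proof by symmetric polynomials are due to Ming, Shen and Wang (2026). We include the argument for completeness.

**Lemma 2.** *If $Y_1,\dots,Y_T$ are independent and nonnegative with mean one, then for $x>1$,*
$$\mathbb P\Big(\sup_{0\le\gamma\le1}\prod_i(1-\gamma+\gamma Y_i)\ge x\Big)\le\frac1x.$$

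*Proof.* Let $S_k$ be the average of $\prod_{i\in A}Y_i$ over all $k$-subsets $A\subseteq[T]$, with $S_0=1$. Let $S_k^{(i)}$ be the same average over subsets that omit $i$. The product in the statement equals $\sum_k\binom Tk\gamma^k(1-\gamma)^{T-k}S_k$, which is at most $\max_kS_k$. Counting subsets gives, for $k<T$,
$$S_{k+1}-S_k=\frac1T\sum_i(Y_i-1)S_k^{(i)}.$$

Let $\tau$ be the first $k$ with $S_k\ge x$, or $\tau=T$ if there is none. For $k<T$, the indicator $\mathbf 1[\tau>k]=\mathbf 1[\max_{j\le k}S_j<x]$ is nonincreasing in each $Y_i$. Conditioning on the other variables and using Chebyshev's association inequality,
$$\mathbb E\big[(Y_i-1)S_k^{(i)}\mathbf 1[\tau>k]\big]\le0.$$
Summing over $i$ and $k$ gives $\mathbb ES_\tau\le1$. Markov's inequality finishes the proof. ∎

### B.2 The Log-Optimal Bet

Let $\mathcal U$ be the set of tuples $u=(u_1,\dots,u_W)$ of affine functions, nonnegative on $[0,1]$, such that $\sum_au_a(m_a)\le W$ for all $m\in R$. By the AM–GM inequality, $\prod_au_a(m_a)\le1$ on $R$.

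The following is a finite-dimensional form of the duality for log-optimal bets (Honda and Takemura, 2010; Larsson, Ramdas and Ruf, 2025).

**Lemma 3.** *For every $P$ there are $u^*\in\mathcal U$ and a product distribution $P^*$ with mean in $R$ such that the following holds. For every $n$, the variable $Z=\sum_{i\le n}\sum_a\log u_a^*(X_{i,a})$ is finite almost surely under $P$, and*
$$\mathbb E_P[e^{-Z}g]\le\mathbb E_{P^*}g\tag{5}$$
*for every nonnegative function $g$ of the first $n$ rounds.*

*Proof.* Write $X_a$ for a draw from $P_a$. Since $R$ meets the open cube, $\mathcal U$ is compact and convex. The function $f(u)=\sum_a\mathbb E\log u_a(X_a)$ is upper semicontinuous, so it has a maximizer $u^*$. Comparing with $u\equiv1$ gives $f(u^*)\ge0$. Each term is bounded above, so each is finite, and $u_a^*(X_a)>0$ almost surely.

For $u\in\mathcal U$ and $0<t\le1/2$, optimality gives
$$\sum_a\mathbb E\,\frac1t\log\Big(1+t\Big(\frac{u_a(X_a)}{u_a^*(X_a)}-1\Big)\Big)\le0.$$
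The integrands are at least $-2$ and increase as $t\downarrow0$. By monotone convergence,
$$\sum_a\mathbb E\,\frac{u_a(X_a)}{u_a^*(X_a)}\le W.\tag{6}$$

Set $c_{a,0}=\mathbb E[(1-X_a)/u_a^*(X_a)]$ and $c_{a,1}=\mathbb E[X_a/u_a^*(X_a)]$. These are finite, by (6) with $u\equiv1$. We claim that some $m^*\in R$ satisfies $c_{a,0}\le1-m_a^*$ and $c_{a,1}\le m_a^*$ for all $a$.

Suppose not. The vectors that lie coordinatewise below $(1-m_a,m_a)_a$ for some $m\in R$ form a closed, convex, downward-closed set. Strictly separating $c$ from this set gives a nonzero $w\ge0$ with
$$\langle w,c\rangle>\max_{m\in R}\sum_a\big(w_{a,0}(1-m_a)+w_{a,1}m_a\big).$$
The maximum is positive because $R$ meets the open cube, so we may scale it to equal $W$. Then $u_a(x)=w_{a,0}(1-x)+w_{a,1}x$ belongs to $\mathcal U$ and violates (6). This proves the claim.

Now define
$$P_a^*(dx)=\frac{P_a(dx)}{u_a^*(x)}+(1-m_a^*-c_{a,0})\,\delta_0(dx)+(m_a^*-c_{a,1})\,\delta_1(dx).$$
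This is a probability distribution with mean $m_a^*$, and it dominates the measure $P_a/u_a^*$. Taking products gives (5). ∎

### B.3 Proof of Theorem 4

**Part (i).** For each $u$, the function $m_a\mapsto-\log u(m_a)$ is convex. Hence $\log L_a$ is convex, and so is $\log E^{(T)}$.

If $\mu_a\in\{0,1\}$, then $L_a(\mu_a)=1$ almost surely. Otherwise, depending on the sign of the slope of $u$, the ratio $u(x)/u(\mu_a)$ has one of the forms
$$1-\gamma+\gamma\frac x{\mu_a},\qquad1-\gamma+\gamma\frac{1-x}{1-\mu_a},$$
with $\gamma\in[0,1]$. Applying Lemma 2 to each form gives $\mathbb P(L_a(\mu_a)>x)\le2/x$. Therefore
$$\mathbb E\sqrt{L_a(\mu_a)}\le\int_0^\infty\min(1,2/r^2)\,dr=2\sqrt2<3.$$
Independence of the streams gives $\mathbb EE^{(T)}(\mu)\le1$. Coverage follows from Markov's inequality.

**Part (ii).** Let $\phi$ be the test, and let $\beta=\mathbb E_P\phi\ge1/2$. Take $u^*$ and $Z$ from Lemma 3. By (5),
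$$\mathbb E_P[e^{-Z}\phi]\le\alpha,\qquad\mathbb E_P[e^{-Z}(1-\phi)]\le1.$$
Put $\gamma=1/\ell$, so that $\alpha^\gamma=e^{-1}$. Hölder's inequality, applied separately with the weights $\phi$ and $1-\phi$, gives
$$\mathbb E_Pe^{-\gamma Z}\le e^{-1}\beta^{1-\gamma}+(1-\beta)^{1-\gamma}\le2^{\gamma-1}(1+e^{-1})\le\frac78.$$
The second inequality holds because the middle expression decreases in $\beta$ on $[1/2,1]$. The third uses $\ell>2.99$.

Let $Z_T=\sum_{i\le T}\sum_a\log u_a^*(X_{i,a})$. Split it into $\lfloor T/n\rfloor$ independent copies of $Z$ and an independent remainder $Z'$. By (5) and Jensen's inequality, $\mathbb E_Pe^{-\gamma Z'}\le1$. Hence
$$\mathbb E_Pe^{-\gamma Z_T}\le e^{-\lfloor T/n\rfloor/8}.\tag{7}$$

For $m\in R$, use the positive bets $u_a^*+\varepsilon$ in Definition 6. The AM–GM inequality gives $\prod_a(u_a^*(m_a)+\varepsilon)\le(1+\varepsilon)^W$. Letting $\varepsilon\downarrow0$ shows that $\prod_aL_a(m_a)\ge e^{Z_T}$ for all $m\in R$ simultaneously.

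So $\inf_RE^{(T)}<e^z$ forces $Z_T<2z+2W\log3\le2z+2.2W$. Markov's inequality and (7) give the stated bound. ∎

### B.4 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** The function $E_t$ is a sum of convex functions. Under any policy, $E_t(\mu)$ is at most the full series over $j\ge0$. That series does not depend on the policy, and its mean is at most one. Markov's inequality gives validity.

For power, apply Theorem 4(ii) with $T=2^j\ge n$ and $z=\ell+2\log(j+2)$. Writing $J=T/n$, we have $j+2\le(2+\log_2n)(1+\log_2J)$. The exponent in Theorem 4(ii) is therefore at most
$$3+\frac{2.2W+4\log(2+\log_2n)}{\ell}+\frac{4\log(1+\log_2J)}{\ell}-\frac J8.$$
The third term is at most $J/16$ plus an absolute constant. So the exponent is at most $-1$ once $J$ exceeds a large constant multiple of $1+(W+\log\log(3n))/\ell$. Rounding $T$ up to a power of two costs at most a factor of two. ∎

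**Proposition 1.** Let every stream be constant at $x=\frac12e^{\ell/(nW)}\le1$. Consider the test that rejects when all $nW$ observations are at least $x$. It has power one. By Markov's inequality, its level is at most $(2x)^{-nW}=\alpha$.

The distribution with mass $1/(2x)$ at $x$ and the rest at $0$ has mean $1/2$. It produces $t$ copies of $x$ with probability $(2x)^{-t}$. So on this path, any single-stream $e$-process for the mean $1/2$ is at most $(2x)^t$ after $t$ observations. The same bound holds for an average, and it is below $1/\alpha$ when $t<nW$. ∎

### B.5 Proof of Theorem 1

For the upper bound, apply Theorem 4 with $n=n_{\rm test}$, $z=\ell$ and $T=n\lceil24+18W/\ell\rceil$. The failure probability is at most $e^{-1}<1/2$.

For the lower bound, every convex procedure gives a level-$\alpha$ test, so $\Pi\ge1$. This suffices when $W<240$. When $W\ge240$, we have $\alpha+e^{-W/288}<1/2$. For the problem of Section 3, Theorems 2 and 3 then give
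$$n_{\rm test}\le n,\qquad n_{\rm cvx}>\frac{nW}{11520(\ell+1)}.$$
Combining this with $\Pi\ge1$ proves the claim. ∎

## C. Proofs for Section 5

### C.1 Proof of Theorem 5

We first solve the problem for a prior on $\mathcal Q$, and then remove the prior. Step 3 is the entropy argument behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012; see also El Alaoui and Montanari, 2022).

**Step 1: Amplification.** Run the given test $700$ times on fresh data, and reject if at least a quarter of the runs reject. The new test $\phi$ uses $n'=700\,n_{\rm test}$ rounds. Its level is at most $(16\alpha)^{175}\le\alpha^{11}$, because $16\le\alpha^{-0.93}$. By Hoeffding's inequality, its power is at least $0.99$ on $\mathcal Q$.

Put $J=\lceil\sqrt{Wq/\ell}\rceil$, and divide $2Jn'$ rounds into blocks of $n'$ rounds.

**Step 2: A class of convex procedures.** A *rule* fixes an index $j<2J$ and chooses $u\in\mathcal U$ from the first $j$ blocks. If it has seen a value outside the alphabet, it takes $u\equiv1$. Let $Y=\prod_{i,a}u_a(X_{i,a})$, where the product runs over block $j+1$. The rule outputs
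$$C=\Big\{m\in[0,1]^W:\ Y\le\alpha^{-1}\prod_au_a(m_a)^{n'}\Big\}.$$

This set is convex, because a geometric mean of nonnegative affine functions is concave. Given the first $j$ blocks, $Y$ has mean $\prod_au_a(\mu_a)^{n'}$. Markov's inequality therefore gives coverage under every $P$. The set avoids $R$ whenever $Y>1/\alpha$, and we call this event *success*.

**Step 3: Some block is nearly a product.** Draw $P$ from a finitely supported prior on $\mathcal Q$. Given the first $j$ blocks, let $Q_a^j$ be the posterior mean of $P_a$, and let $\bar P_j$ be the conditional law of block $j+1$. Let $\bar Q_j$ be the law of a block whose entries are independent with marginals $Q^j_a$.

Write $H$ for Shannon entropy, and set $h_j=\sum_a\mathbb EH(Q_a^j)$. Then
$$\mathbb E\,\mathrm{KL}(\bar P_j\|\bar Q_j)=n'h_j-H(\text{block }j+1\mid\text{first }j\text{ blocks}).$$
Expand the last term by the chain rule. The conditional law of each entry of stream $a$ is a posterior mean of $P_a$ given part of the first $j+1$ blocks. By concavity, its expected entropy is at least $\mathbb EH(Q_a^{j+1})$. Thus
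$$\mathbb E\,\mathrm{KL}(\bar P_j\|\bar Q_j)\le n'(h_j-h_{j+1}).\tag{8}$$

Concavity also gives $h_{2J}\ge\sum_a\mathbb EH(P_a)$, so
$$h_J-h_{2J}\le\sum_a\mathbb E\,\mathrm{KL}(P_a\|Q_a^J).$$
The posterior mean minimizes expected KL loss, so we may replace $Q_a^J$ by the add-one estimator $\hat P_a$ based on $N=Jn'$ observations. A binomial count $S$ with parameters $(N,r)$ satisfies $\mathbb E[1/(S+1)]\le1/((N+1)r)$. Hence
$$\mathbb E\,\mathrm{KL}(P_a\|\hat P_a)\le\log\mathbb E\sum_x\frac{P_a(x)^2}{\hat P_a(x)}\le\log\frac{N+q}{N+1}\le\frac q{Jn'}.$$

Summing (8) over $J\le j<2J$ gives at most $Wq/J$. So some $j$ in this range satisfies
$$\mathbb E\,\mathrm{KL}(\bar P_j\|\bar Q_j)\le Wq/J^2\le\ell.$$

**Step 4: A rule that succeeds on average.** At this $j$, choose $u=u^*$ from Lemma 3 applied to $Q^j=(Q^j_a)_a$. Let $g=\phi\cdot\mathbf 1[Y\le e^\ell]$, evaluated on block $j+1$. By (5),
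$$\mathbb E_{\bar Q_j}g\le e^\ell\,\mathbb E_{\bar Q_j}[\phi/Y]\le e^\ell\alpha^{11}=e^{-10\ell}.$$
Since $g\in[0,1]$, we have $e^{10\ell g}\le1+e^{10\ell}g$. The Donsker–Varadhan inequality then gives
$$10\ell\;\mathbb E_{\bar P_j}g\le\mathrm{KL}(\bar P_j\|\bar Q_j)+\log2.$$
Averaged over the prior, the success probability is therefore at least
$$\mathbb E\phi-\mathbb Eg\ge0.99-\frac{\ell+\log2}{10\ell}>0.8.$$

**Step 5: Removing the prior.** On $\mathcal Q$ the sample space is finite, so there are only finitely many distinct success events $G_1,\dots,G_d$. Choose one rule for each.

By Step 4, the convex hull of the vectors $(\mathbb P_P(G_1),\dots,\mathbb P_P(G_d))$, for $P\in\mathcal Q$, is disjoint from the open convex set $\{v:\max_iv_i<0.8\}$. A separating hyperplane has a nonnegative normal, which we normalize to a probability vector $w$. Then $\sum_iw_i\mathbb P_P(G_i)\ge0.8$ for every $P\in\mathcal Q$.

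Choosing rule $i$ with probability $w_i$ gives a convex procedure with power at least $0.8$ throughout $\mathcal Q$. It uses at most $2Jn'=1400J\,n_{\rm test}$ rounds. ∎
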